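\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\begin{document}

\title[The norm of the reachable space]{The norm of the reachable space of the heat equation for a finite rod, uniformly in time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The states that the heat equation for a finite rod reaches from rest, with two $L^2$ Dirichlet controls, are known to form the Bergman space of a square. The minimal control energy in time $T$ makes this space a Reproducing Kernel Hilbert Space. We give an explicit quadratic form that is equivalent to this energy, with constants independent of $T>0$ and of the target. As $T\to0$ the two agree up to a factor $1+O(T^{2/3})$, again uniformly in the target. The form is the squared Bergman norm plus a nonlocal term on the diagonal perpendicular to the rod. We deduce a convergent series for the optimal control in small time, and we show that no weighted Bergman norm can describe the energy uniformly in $T$.
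\end{abstract}

\section{Introduction}
For $T>0$ we study the control system
\begin{equation}\label{sys}
\begin{aligned}
\partial_t w-\partial_{xx}w&=0, && -1<x<1,\ 0<t<T,\\
w(\pm1,t)&=u_\pm(t), && 0<t<T,\\
w(x,0)&=0, && -1<x<1,
\end{aligned}
\end{equation}
with $u=(u_-,u_+)\in L^2(0,T;\C^2)$. We write $\Phi_Tu=w(\cdot,T)$. The range $\mathcal R$ of $\Phi_T$ is the reachable space, and its natural norm is
$$\|f\|_T:=\min\{\|u\|_{L^2(0,T;\C^2)}:\Phi_Tu=f\}.$$

As a set, $\mathcal R$ is now understood. After \cite{fatto,martin,darde,hkt}, it was identified in \cite{orsoni,knt} with a sum of two Bergman spaces on sectors. Hartmann and Orsoni \cite[Corollary 1.10]{ho} then proved that, for every $T>0$,
\begin{equation}\label{HO}
\mathcal R=A^2(Q),\qquad Q:=\{x+iy:|x|+|y|<1\}.
\end{equation}
Here $A^2(U)$ is the space of holomorphic functions in $L^2(U,dxdy)$, and states are identified with their holomorphic extensions.

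Less is known about the norm, which depends strongly on $T$. L\'opez-Garc\'{\i}a \cite[Theorem 4]{lg} showed that $(\mathcal R,\|\cdot\|_T)$ is a Reproducing Kernel Hilbert Space (RKHS) on $Q$ and, up to normalization, computed its kernel as a double series. The norm appears there only as an infimum, and the paper closes by asking for a more tractable description of these Hilbert spaces. The norm of the sum space in \cite{knt} is also an infimum.

The best explicit estimate that we have found is due to Glass \cite[Theorem $1'$]{glass}: for $T\le1$,
\begin{equation}\label{glass}
\|f\|_T\le CT^{-2}e^{\kappa/T}\,\|e^{-y^2/(4T)}f\|_{L^2(Q)},\qquad \kappa:=\frac{\Gamma(1/4)^4}{8\pi^3}\approx0.6966 .
\end{equation}
The constant $\kappa$ comes from Dard\'e and Ervedoza \cite{darde2}. Its closed form and its optimality are due to Lissy, as reported in \cite{glass}. Estimate \eqref{glass} concerns the most expensive targets, and it exceeds $\|f\|_T$ by an exponentially large factor for others.

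Our main result (Theorem \ref{main}) computes $\|f\|_T$ for all targets at once. The formula holds up to absolute constants for every $T>0$, and its relative error is $O(T^{2/3})$. Since the error is relative, the formula applies equally to cheap targets, to exponentially expensive ones, and to targets that vary with $T$.

\section{Statement of the results}
We have $\kappa^{-1/2}=\int_0^{\pi/2}\sqrt{\cos\alpha}\,d\alpha$. Hence the relation
$$y=\sqrt\kappa\int_0^\theta\sqrt{\cos\alpha}\,d\alpha$$
defines an odd bijection $\theta=\theta(y)$ from $[-1,1]$ onto $[-\pi/2,\pi/2]$. Let
$$D(t):=\pi\sqrt3\sum_{n\ge0}\frac{(t/3)^{3n+3/2}}{(n!)^2\,\Gamma(n+3/2)},\qquad t\ge0 .$$
We shall see that $D(t)\sim e^t/2$ at infinity. For $f\in A^2(Q)$, $j\in\{0,1\}$ and $\tau>0$ put
$$\Lambda_jf(\tau):=\frac1{\sqrt{2\pi}}\int_{-1}^1f(iy)\,\tan^j\Big(\frac{\theta(y)}2\Big)\,D\big(\kappa\tau\cos\theta(y)\big)\,dy,$$
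and define
\begin{equation}\label{ET}
\E_T(f):=\int_Q|f|^2\,dxdy+\int_0^{1/T}\big(|\Lambda_0f(\tau)|^2+|\Lambda_1f(\tau)|^2\big)\frac{d\tau}{\tau}.
\end{equation}
The time $T$ enters only through the upper limit of the last integral.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for all $T>0$ and all $f\in A^2(Q)$,
$$C^{-1}\E_T(f)\le\|f\|_T^2\le C\,\E_T(f)\quad\text{and}\quad\big|\,\|f\|_T^2-\E_T(f)\big|\le C\,T^{2/3}\,\E_T(f).$$
\end{theorem}

\begin{remark}
On a rod $(-L,L)$ the norm of $f$ is $L\|f(L\,\cdot)\|_{T/L^2}$. The even and odd parts of $f$ are orthogonal for both forms, and only $\Lambda_0$, respectively $\Lambda_1$, acts on them. On the rod $(0,1)$ with $w(0,t)=0$ and one control at $x=1$, the minimal energy is half the energy of the odd extension. So Theorem \ref{main} also describes the norms in Theorems 1--3 of \cite{lg}.
\end{remark}

Regard $\Phi_T$ as an operator into $A^2(Q)$. Then $\mathcal K_T:=\Phi_T\Phi_T^*$ is the integral operator given by the reproducing kernel of $(\mathcal R,\|\cdot\|_T)$. Let $\mathcal G_T$ be the self-adjoint operator on $A^2(Q)$ whose quadratic form is $\E_T$. Both are explicit, and for small $T$ they are almost inverse to each other.

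\begin{corollary}\label{control}
Let $u_f$ be the control of minimal norm reaching $f\in A^2(Q)$ in time $T$. There are absolute constants $C,T_0>0$ such that, for $T\le T_0$,
$$\|\Phi_T^*\mathcal G_Tf-u_f\|\le CT^{2/3}\|u_f\|,\qquad u_f=\sum_{n\ge0}\Phi_T^*\mathcal G_T(I-\mathcal K_T\mathcal G_T)^nf,$$
and the $n$-th term has norm at most $2(CT^{2/3})^n\|u_f\|$.
\end{corollary}

The cost of a given target can now be found by Laplace's method.

\begin{corollary}\label{targets}
As $T\to0$ the following hold.
\begin{enumerate}
\item If $\sigma$ is holomorphic near $\overline Q$ and real on $[-i,i]$, then
$$T\log\|e^{-\sigma/T}\|_T\to\max\Big\{\max_{\overline Q}(-\Re\sigma),\ \max_{|y|\le1}\big(\kappa\cos\theta(y)-\sigma(iy)\big)\Big\}.$$
\item Let $0\ne f\in A^2(Q)$ have Taylor coefficients $f_k$ at $0$, and put $f_{-1}=0$. If $n\geq0$ is the first integer with $(f_{2n-1},f_{2n})\neq(0,0)$, then, with $(-1)!!=1$,
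$$\|f\|_T^2\sim\frac{((2n-1)!!)^2}{8\kappa}\Big(|f_{2n}|^2+\frac{|f_{2n-1}|^2}{4\kappa}\Big)T^{2n+2}e^{2\kappa/T}.$$
\end{enumerate}
\end{corollary}

Finally, the nonlocal term in \eqref{ET} cannot be replaced by a weight, even if subexponential losses are allowed.

\begin{corollary}\label{noweight}
Suppose that positive measures $m_T$ on $Q$ and constants $C_T$ satisfy $C_T^{-1}\|f\|_{L^2(m_T)}\le\|f\|_T\le C_T\|f\|_{L^2(m_T)}$ for all $f\in A^2(Q)$. Then
$$\liminf_{T\to0}T\log C_T\ge\tfrac12\big(\kappa-\tfrac12\big)>0.$$
\end{corollary}

In Section \ref{prel} we write each state as a sum of two half-line states, and we parametrize the decompositions of $0$, almost isometrically, for all $T$ at once. In Section \ref{proofs} a change of contour shows that the part of a decomposition which cannot be removed in time $T$ is measured by $\Lambda_jf$ on $(0,1/T)$.

\section{Preliminaries}\label{prel}
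The symbols $\lesssim$, $\asymp$, $O(\cdot)$, $c$ and $C$ involve only absolute constants. We write $dA=dxdy$ and $\C^+=\{\Re W>0\}$.

Let $Y=L^2((0,\infty),d\tau/\tau)$, and let $Y_T$ be the subspace of functions vanishing on $(0,1/T)$. For $a\in Y$ put
$$[a]^2:=\int_0^\infty\frac{|a(\tau)|^2}{1+\tau}\frac{d\tau}\tau,\qquad \mathcal La(W):=\int_0^\infty a(\tau)e^{-\tau W}d\tau .$$
By the Paley--Wiener theorem for Bergman spaces \cite{dgm}, $\pi^{-1/2}\mathcal L$ is unitary from $Y$ onto $A^2(\C^+)$. For $\omega\ge0$, Plancherel's theorem gives
\begin{equation}\label{planch}
\int_{\C^+}|\mathcal La|^2\omega(\Re W)\,dA=2\pi\int_0^\infty|a(\tau)|^2\int_0^\infty e^{-2\tau t}\omega(t)\,dt\,d\tau .
\end{equation}
From this and the Cauchy--Schwarz inequality,
\begin{equation}\label{weak}
\int_{\C^+}|\mathcal La|^2\min(1,\Re W)\,dA\lesssim[a]^2,\qquad|\mathcal La(W)|^2\lesssim[a]^2\,\frac{1+\Re W}{(\Re W)^{3}} .
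\end{equation}
We also have the classical criterion
\begin{equation}\label{type}
a\in Y_T\iff\limsup_{t\to+\infty}t^{-1}\log|\mathcal La(t)|\le-1/T .
\end{equation}
Indeed, if the right side holds and $0<\tau_1<1/T$, then $e^{\tau_1W}\mathcal La(1+W)$ is bounded in $\C^+$ by the Phragm\'en--Lindel\"of principle. It therefore belongs to $H^2(\C^+)$, and $a=0$ on $(0,\tau_1)$. The other implication is clear.

\medskip
Let $\Delta=\{x+iy:|y|<1+x\}$, so that $Q=\Delta\cap(-\Delta)$. Put
$$q(z)=(1+z)^2/4,\qquad\xi(z)=\Re q(z),\qquad r(z)=\operatorname{dist}(z,\{i,-i\}).$$
For $h\in L^2(0,\infty)$ and $z\in\Delta$ let
$$Ph(z):=\int_0^\infty\frac{1+z}{2\sqrt\pi\,s^{3/2}}e^{-q(z)/s}h(s)\,ds=q'(z)\,\mathcal La(q(z)),\qquad a(\tau)=\frac{h(1/\tau)}{\sqrt{\pi\tau}}.$$
Since $q$ maps $\Delta$ conformally onto $\C^+$, the operator $P$ is unitary onto $A^2(\Delta)$. This correspondence goes back to \cite{ahs}; see also \cite{orsoni}. We set $X_T:=PL^2(0,T)$, which corresponds to $a\in Y_T$.

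\begin{lemma}\label{layer}
For $g\in X_T$, with $\|g\|$ its norm in $A^2(\Delta)$,
\begin{gather}
\int_\Delta|g|^2\xi^{2/3}dA\lesssim T^{2/3}\|g\|^2,\qquad\int_Q|g|\,r^{-2/3}dA\lesssim T^{1/3}\|g\|,\label{area}\\
|g(iy)|\lesssim\frac{e^{-r/(8T)}}{r}\|g\|\quad(r=1-|y|>0),\qquad\int_{-1}^\infty(1+x)|g(x)|\,dx\le T^{1/2}\|g\|.\label{line}
\end{gather}
\end{lemma}
\begin{proof}
By \eqref{planch}, $\int_\Delta|g|^2e^{\xi/T}dA\le2\|g\|^2$. This gives the first estimate, and reduces the second to $\int_Qe^{-\xi/T}r^{-4/3}dA\lesssim T^{2/3}$. In the coordinates $\alpha=(1+x+y)/2$, $\beta=(1+x-y)/2$ we have $Q=(0,1)^2$ and $\xi=\alpha\beta$. Where $\alpha,\beta\le1/2$, the integrand is $\lesssim(T/(\alpha\beta))^{2/3}$. Where $\alpha\ge\max(\beta,1/2)$ we have $r\asymp1-\alpha+\beta$, and the contribution is $\lesssim\int_0^\infty e^{-\beta/(2T)}\beta^{-1/3}d\beta\lesssim T^{2/3}$. The remaining region is symmetric.

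Next, Cauchy--Schwarz gives $|g|\lesssim|q'|\,\xi^{-1}e^{-\xi/(2T)}\|g\|$, and $\xi(iy)\ge r/4$. Finally, the kernel of $P$ multiplied by $1+x$ has integral $1$ over $(-1,\infty)$. So the last integral is at most $\|h\|_{L^1(0,T)}\le T^{1/2}\|g\|$, where $g=Ph$.
\end{proof}

As in \cite{lg}, we separate even and odd states. Since $\Phi_T$ intertwines the exchange of $u_\pm$ with the reflection $x\mapsto-x$, these are orthogonal for $\|\cdot\|_T$. They are clearly orthogonal for $\E_T$. From now on we fix $j\in\{0,1\}$ and put
$$A_j:=\{f\in A^2(Q):f(-z)=(-1)^jf(z)\},\qquad Sg(z):=\frac{g(z)+(-1)^jg(-z)}{\sqrt2}.$$
Thus $S:A^2(\Delta)\to A_j$. Let $\N=\ker S$ and
$$|f|_T:=\min\{\|g\|:g\in X_T,\ Sg=f\}.$$
The following reduction to two half-lines is the one used in \cite{hkt,knt}.

\begin{lemma}\label{reduce}
We have $SX_T=A_j$. With $\varepsilon_T=\operatorname{erfc}(T^{-1/2})\le e^{-1/T}$,
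$$(1-\varepsilon_T)|f|_T\le\|f\|_T\le(1+\varepsilon_T)|f|_T,\qquad f\in A_j.$$
\end{lemma}
\begin{proof}
Let $h\in L^2(0,T)$ and $\check h(t)=h(T-t)$. Let $w_1$ solve the heat equation on $(-1,\infty)$ from rest, with $w_1(-1,\cdot)=\check h$. Then $w_1(\cdot,T)=Ph$ and $w_1(1,\cdot)=k*\check h$, where $k(t)=\pi^{-1/2}t^{-3/2}e^{-1/t}$ and $\|k\|_{L^1(0,T)}=\varepsilon_T<1$. The function $2^{-1/2}(w_1(x,t)+(-1)^jw_1(-x,t))$ solves \eqref{sys}, with final state $SPh$ and controls
$$u_-=(-1)^ju_+=2^{-1/2}\big(\check h+(-1)^jk*\check h\big).$$
By a Neumann series, every control with $u_-=(-1)^ju_+$ arises in this way, and $\big|\|u\|-\|h\|\big|\le\varepsilon_T\|h\|$. The optimal control of $f\in A_j$ has this symmetry, so \eqref{HO} completes the proof.
\end{proof}

We write $P_{\mathcal M}$ for the orthogonal projection onto a closed subspace $\mathcal M$. The next proof uses the splitting of the Bergman kernel of a quadrant observed in \cite{ho}.

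\begin{lemma}\label{square}
If $g\in A^2(\Delta)$ and $f=Sg$, then
$$\|g\|^2-\|P_\N g\|^2=\|f\|^2_{A^2(Q)}+O\big(\|f\|_{L^1(Q)}^2\big).$$
\end{lemma}
\begin{proof}
Let $B_U$ be the Bergman kernel of $U$. On $A_j$, the operator $SS^*$ has kernel $B_\Delta+B_{-\Delta}$. We claim that $B_Q-B_\Delta-B_{-\Delta}$ is bounded on $Q\times Q$.

Move $Q$ rigidly to $(0,\ell)^2$. The Weierstrass function with periods $2\ell,2i\ell$ maps this square conformally onto a half plane. So its Bergman kernel is
$$-\frac{\wp'(z)\wp'(\bar w)}{\pi(\wp(z)-\wp(\bar w))^2}=\frac{\wp(z+\bar w)-\wp(z-\bar w)}{\pi}.$$
For $z,w$ in the closed square, the only lattice points met are $z+\bar w\in\{0,2\ell\}$ and $z-\bar w\in\{0,2i\ell\}$. The principal parts there add up to
$$\frac1\pi\Big(\frac1{(z+\bar w)^2}-\frac1{(z-\bar w)^2}\Big)+\frac1\pi\Big(\frac1{(z+\bar w-2\ell)^2}-\frac1{(z-\bar w-2i\ell)^2}\Big),$$
which is the sum of the kernels of the two quadrants. This proves the claim.

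Thus $SS^*=I-K$, where $K$ has a bounded kernel, and $SS^*$ is invertible because $S$ is onto. The left side in the statement equals $\langle(SS^*)^{-1}f,f\rangle$, and $(I-K)^{-1}=I+K+K(I-K)^{-1}K$. The result follows.
\end{proof}

To describe $\N$ we use the domains
$$\Omega:=\Delta\cup(-\Delta)=\{|y|<1+|x|\},\qquad\Omega^+:=\Omega\cap\{x>0\}.$$
The Schwarz--Christoffel map $z(\zeta)=\int_0^\zeta\sqrt{\kappa\cosh\zeta'}\,d\zeta'$ sends the strip $|\Im\zeta|<\pi/2$ onto $\Omega$, with $z(\pm i\pi/2)=\pm i$. Define on $\overline\Omega$
$$\Psi(z):=\kappa\cosh\zeta,\qquad\chi(z):=\tanh(\zeta/2).$$
The function $\Psi$ is the exponent of the multiplier of Dard\'e and Ervedoza \cite{darde2}, in the form in which Glass \cite[\S3.3.3]{glass} uses it on $\Omega$.

The function $\Psi$ is even and $\chi$ is odd. Both are real on the real axis. Moreover $\Psi$ maps $\Omega$ two-to-one onto $\C^+$, branching only at $0$, and it maps $\Omega^+$ conformally onto $\C^+\setminus(0,\kappa]$, preserving the sign of the imaginary part. We have $\Re\Psi=0$ on $\partial\Omega$, and
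\begin{gather}
\Psi(iy)=\kappa\cos\theta(y),\qquad\chi(iy)=i\tan(\theta(y)/2),\notag\\
\chi^2=b(\Psi),\quad\text{where } b(W):=\frac{W-\kappa}{W+\kappa},\qquad(\Psi')^2=\frac{\Psi^2-\kappa^2}{\Psi}.\label{ode}
\end{gather}

\begin{lemma}\label{conf}
\begin{enumerate}
\item $\Psi=q+O(1)$ on $\Omega^+$.
\item Near $i$, with $p=1+iz$, we have $\Psi=(3\kappa p/2)^{2/3}(1+O(|p|^{4/3}))$.
\item On $Q$ we have $\Re\Psi\asymp|\Psi|\asymp r^{2/3}$ and $|\Psi'/\chi|\lesssim r^{-1/3}$.
\item $1-|\chi|^2\lesssim\min(1,\Re\Psi)$ on $\Omega$, and $\min(1,\Re\Psi)\lesssim\xi^{2/3}$ on $\Omega^+$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) As $\Re\zeta\to+\infty$ we have $z=z_0+\sqrt{2\kappa}\,e^{\zeta/2}+O(|e^{-3\zeta/2}|)$ for some constant $z_0$. The two boundary rays lie on the lines $-1+e^{\pm i\pi/4}\mathbb R$, so $z_0=-1$. Hence $q=\kappa e^\zeta/2+O(1)$.

(2) With $\zeta=i(\pi/2-\alpha)$ we have $\Psi=\kappa\sin\alpha$ and
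$$p=\sqrt\kappa\int_0^\alpha\sqrt{\sin\beta}\,d\beta=\tfrac23\sqrt\kappa\,\alpha^{3/2}(1+O(|\alpha|^2)).$$

(3) The set $\overline Q$ meets $\partial\Omega$ only at $\pm i$, and $Q$ is given by $|\arg p|<\pi/4$ near $i$. Use (2) and $(\Psi'/\chi)^2=(\Psi+\kappa)^2/\Psi$.

(4) The first bound follows from
\begin{equation}\label{blaschke}
1-|b(W)|\le1-|b(W)|^2=\frac{4\kappa\Re W}{|W+\kappa|^2}\lesssim\min(1,\Re W).
\end{equation}
By \eqref{ode}, (1) and (2), $|\Psi'|\lesssim1+|z|+r^{-1/3}$. A point $z\in\Omega^+$ is joined to $\partial\Omega$ by a vertical segment of length $\delta=1+x-|y|\le4\xi/(1+|z|)$. Integrating along it gives $\Re\Psi\lesssim\delta(1+|z|)+\delta^{2/3}\lesssim\xi+\xi^{2/3}$.
\end{proof}

The corners $\pm i$ require a special function. It is a rescaling of the integral studied by Abramowitz \cite{abr}:
$$V(W):=\sqrt{\frac3\pi}\int_0^\infty\exp\Big(-t^2-\frac{2(W/3)^{3/2}}{t}\Big)dt,\qquad W>0.$$

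\begin{lemma}\label{special}
\begin{enumerate}
\item $V(W)=\int e^{-\rho W}d\mu(\rho)$ for a real measure $\mu$ on $[1,\infty)$ with $\|\mu-\delta_1\|<1$ and $\int\rho\,d|\mu|<\infty$. In particular $|V'(W)|\lesssim e^{-\Re W}$ on $\C^+$. For real $\eta$, the function $m(s)=\int\rho^{-s}d\mu$ satisfies
\begin{equation}\label{modm}
|m(i\eta)|^2=1-\frac1{4\cosh^2(\pi\eta/3)}.
\end{equation}
\item $V$ continues analytically to $|\arg W|<5\pi/4$. For $|\arg W|\le\pi$, the function $e^WV(W)$ is bounded and tends to $1$ at infinity.
\item For $t>0$,
$$V(e^{-i\pi}t)-V(e^{i\pi/3}t)=V(e^{i\pi}t)-V(e^{-i\pi/3}t)=2D(t).$$
\end{enumerate}
\end{lemma}
\begin{proof}
(1) By Fubini's theorem and the duplication and triplication formulas, for $\Re s>0$,
\begin{equation}\label{mellin}
\int_0^\infty V(W)W^{s-1}dW=\frac{3^{s-1/2}}{2\pi}\Gamma\Big(\frac s3\Big)\Gamma\Big(\frac s3+\frac12\Big)^2=\Gamma(s)m(s),
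\end{equation}
where
$$m(s):=\frac{\Gamma(s/3+1/2)^2}{\Gamma(s/3+1/3)\Gamma(s/3+2/3)}=\prod_{n\ge0}\Big(1-\frac1{(2s+6n+3)^2}\Big).$$
Let $d\nu_n=\frac14\rho^{-3n-5/2}\log\rho\,d\rho$ on $[1,\infty)$, so that $\int\rho^{-s}d\nu_n=(2s+6n+3)^{-2}$. We have $\sum\|\nu_n\|=\pi^2/72$ and $\sum\int\rho\,d\nu_n<\infty$. Hence the multiplicative convolution of all the measures $\delta_1-\nu_n$ converges to a measure $\mu$ with $\int\rho\,d|\mu|<\infty$ and $\|\mu-\delta_1\|\le e^{\pi^2/72}-1<1$. Its Laplace transform has Mellin transform $\Gamma(s)m(s)$, so it equals $V$. The reflection formula gives \eqref{modm}.

(2) Substitute $t=(W/3)^{1/2}u$ and then $\lambda=(u^2+2/u)/3-1$. We obtain
$$V(W)=\sqrt{W/\pi}\;e^{-W}\int_0^\infty e^{-W\lambda}\,(u_+-u_-)'(\lambda)\,d\lambda,$$
where $u_-<1<u_+$ are the positive roots of $u^3-3(1+\lambda)u+2$. The discriminant vanishes only at $\lambda=0$ and $\lambda=\sqrt3e^{\pm5\pi i/6}$, so $u_\pm$ continue to $|\arg\lambda|<5\pi/6$. They are $1\pm\sqrt\lambda+O(\lambda)$ near $0$ and $O(|\lambda|^{1/2})$ at infinity. By Cauchy's estimates, $\sqrt\lambda\,(u_+-u_-)'$ is bounded on $|\arg\lambda|\le3\pi/4$ and tends to $1$ at $0$. Rotating the ray of integration gives the continuation. For $|\arg W|\le\pi$, the ray $\arg\lambda=-\frac34\arg W$ gives the bound and, by dominated convergence, the limit.

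(3) Invert \eqref{mellin} and move the line of integration to the left, as Stirling's formula permits. There are simple poles at $-3n$ and double poles at $-3n-3/2$. The residues give
$$V(W)=F_0(W^3)+W^{3/2}F_1(W^3)+\frac{3\sqrt3}2\log W\sum_{n\ge0}\frac{(-1)^n(W/3)^{3n+3/2}}{(n!)^2\Gamma(n+3/2)},$$
with $F_0,F_1$ entire. At both points $W=e^{-i\pi}t$ and $W=e^{i\pi/3}t$ we have $W^{3/2}=it^{3/2}$, while the logarithms differ by $-4\pi i/3$. So $V(e^{-i\pi}t)-V(e^{i\pi/3}t)=2D(t)$. The other identity is the complex conjugate of this one.
\end{proof}

It follows that $D(t)\sim e^t/2$ and $0\le D(t)\lesssim t^{3/2}e^t$. Since $|f(iy)|\lesssim\|f\|_{A^2(Q)}/r$ and $\Psi(iy)^{3/2}\lesssim r$, the integral defining $\Lambda_jf$ converges absolutely, and
\begin{equation}\label{Lbound}
|\Lambda_jf(\tau)|\lesssim\tau^{3/2}e^{\kappa\tau}\|f\|_{A^2(Q)}.
\end{equation}

For $\gamma\in Y$ let $M\gamma(\tau)=\int\gamma(\tau/\rho)\,d\mu(\rho)$. By Lemma \ref{special}(1), $M$ is an isomorphism of $Y$ and of each $Y_T$, and $[M\gamma]\lesssim[\gamma]$. Put $\varphi_\gamma=\mathcal LM\gamma$ and
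\begin{equation}\label{J}
J\gamma:=\frac{\Psi'\,\varphi_\gamma(\Psi)}{\sqrt\pi\,\chi^{j}}=-\frac1{\sqrt\pi\,\chi^j}\int_0^\infty\gamma(\tau)\,\partial_z\big(V(\tau\Psi)\big)\frac{d\tau}\tau\quad\text{on }\Delta.
\end{equation}
The function $|b|^{-1}$ is integrable on the disc $|W-\kappa|<\kappa/2$ and bounded on the rest of $\C^+$. So \eqref{weak} gives
\begin{equation}\label{weak2}
\int_{\C^+}|\varphi_\gamma|^2|b|^{-1}\min(1,\Re W)\,dA\lesssim[\gamma]^2 .
\end{equation}

\begin{proposition}\label{null}
The operator $J$ is an isomorphism from $Y$ onto $\N$, and $JY_T=\N\cap X_T$ for every $T>0$. Moreover $R:=J^*J-I$ satisfies $|\langle R\gamma,\gamma'\rangle|\lesssim[\gamma][\gamma']$.
\end{proposition}
\begin{proof}
The elements of $\N$ are the restrictions to $\Delta$ of the $v\in A^2(\Omega)$ with $v(-z)=(-1)^{j+1}v(z)$. For such $v$, the function $\chi^jv/\Psi'$ is even and holomorphic. Hence $v=\Psi'\chi^{-j}\varphi(\Psi)$ with $\varphi$ holomorphic on $\C^+$. Reflecting the left half of $Q$ onto the right half, we get
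\begin{equation}\label{vnorm}
\|v\|^2_{A^2(\Delta)}=\int_{\Omega^+}|v|^2(1+\mathbf 1_Q)\,dA=\int_{\C^+}|\varphi|^2|b|^{-j}(1+\mathbf 1_{\Psi(Q)})\,dA\asymp\|\varphi\|_{A^2(\C^+)}^2 .
\end{equation}
Conversely, each $\varphi\in A^2(\C^+)$ gives such a $v$. So $J$ is an isomorphism onto $\N$.

As $x\to+\infty$ we have $\Psi/q\to1$ and $\Psi'\chi^{-j}/q'\to1$. Therefore $\varphi$ has the same exponential decay rate along the positive axis as the function $\mathcal La$ defined by $v=q'\mathcal La(q)$. By \eqref{type}, $J\gamma\in X_T$ if and only if $M\gamma\in Y_T$, that is, if and only if $\gamma\in Y_T$.

For $a\in C_c^\infty(0,\infty)$ let $\tilde a(\eta)=\int a(\tau)\tau^{-i\eta}d\tau/\tau$. For $|\alpha|<\pi/2$,
$$\int_0^\infty te^{i\alpha}\mathcal La(te^{i\alpha})\,t^{i\eta}\frac{dt}t=e^{\alpha\eta}\,\Gamma(1+i\eta)\,\tilde a(\eta).$$
Apply Plancherel's theorem, use $|\Gamma(1+i\eta)|^2=\pi\eta/\sinh\pi\eta$, and integrate in $\alpha$. For $0<\beta\le\pi/2$ this yields
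$$\int_{|\arg W|<\beta}|\mathcal La|^2dA=\frac12\int_{\mathbb R}|\tilde a(\eta)|^2\,\frac{\sinh2\beta\eta}{\sinh\pi\eta}\,d\eta,$$
which extends to all $a\in Y$ by density. Take $a=M\gamma$, so that $\tilde a(\eta)=m(i\eta)\tilde\gamma(\eta)$. By \eqref{modm},
$$|m(i\eta)|^2\Big(1+\frac{\sinh(\pi\eta/3)}{\sinh\pi\eta}\Big)=1 .$$
With $\Sigma=\{|\arg W|<\pi/6\}$ we obtain the exact identity
$$\int_{\C^+}|\varphi_\gamma|^2(1+\mathbf 1_\Sigma)\,dA=\pi\|\gamma\|^2 .$$
Comparing it with \eqref{vnorm} and polarizing, we find $\pi\langle R\gamma,\gamma'\rangle=\int\varphi_\gamma\overline{\varphi_{\gamma'}}\,\omega\,dA$, where
$$|\omega|\le2(|b|^{-1}-1)+\mathbf 1_{\Psi(Q)\triangle\Sigma}.$$
It remains to show that $\int|\varphi_\gamma|^2|\omega|\,dA\lesssim[\gamma]^2$. The first term is controlled by \eqref{blaschke} and \eqref{weak2}. Outside a small disc around $0$, the sets $\Psi(Q)$ and $\Sigma$ lie in $\{\Re W\ge c\}$, and \eqref{weak} applies. Inside the disc, Lemma \ref{conf}(2) shows that their symmetric difference lies in the cusp $\big||\arg W|-\pi/6\big|\lesssim|W|^2$. There $|\varphi_\gamma|^2\lesssim[\gamma]^2|W|^{-3}$, and $|W|^{-3}$ is integrable over the cusp.
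\end{proof}

\section{Proofs of the results}\label{proofs}
The key step is that, for $g\in X_T$, the restriction of $J^*g$ to $(0,1/T)$ is almost determined by $Sg$. For a function $e$ on $(0,1/T)$ write
$$\|e\|_*^2:=\int_0^{1/T}|e(\tau)|^2(1+\tau)\frac{d\tau}\tau .$$

\begin{proposition}\label{key}
Let $T\le1$, $g\in X_T$ and $f=Sg$. Then
$$\|J^*g+i^j\Lambda_jf\|_*\lesssim T^{1/3}\|g\|\qquad\text{and}\qquad[J^*g]\lesssim T^{1/3}\|g\|.$$
\end{proposition}
\begin{proof}
By \eqref{Lbound} and density we may assume that $g=q'\mathcal La(q)$ with $a\in C_c^\infty(1/T,\infty)$. Then $g$ is entire, and on $\overline\Delta$ the function $ge^{\xi/T}$ decays faster than any power of $|z|$.

\emph{Step 1: reduction to a boundary integral.} By \eqref{J},
$$J^*g(\tau)=-\pi^{-1/2}\int_\Delta g\,\overline{\chi^{-j}\,\partial_zV(\tau\Psi)}\,dA=-\pi^{-1/2}I(\tau)+e_0(\tau),$$
where we define, and compute by Green's formula,
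$$I(\tau):=\int_\Delta g\chi^j\,\overline{\partial_zV(\tau\Psi)}\,dA=\frac1{2i}\int_{\partial\Delta}g\chi^j\,V(\tau\overline\Psi)\,dz .$$
If $j=0$ then $e_0=0$. If $j=1$, then $1/\overline\chi-\chi=(1-|\chi|^2)/\overline\chi$. So for $\gamma\in C_c(0,\infty)$,
$$\int_0^\infty e_0\overline\gamma\,\frac{d\tau}\tau=\int_\Delta g\,(1-|\chi|^2)\,\overline{J\gamma}\,dA .$$
By Lemma \ref{conf}(4), \eqref{area} and \eqref{weak2}, the part of this integral over $\Omega^+$ is
$$\lesssim\Big(\int_\Delta|g|^2\xi^{2/3}dA\Big)^{1/2}\Big(\int_{\Omega^+}|J\gamma|^2\min(1,\Re\Psi)\,dA\Big)^{1/2}\lesssim T^{1/3}\|g\|\,[\gamma].$$
The rest of $\Delta$ lies in $Q$. There Lemma \ref{conf} and \eqref{weak} give $|J\gamma|\lesssim r^{-4/3}[\gamma]$ and $1-|\chi|^2\lesssim r^{2/3}$, so \eqref{area} yields the same bound. By duality, $\|e_0\|_*\lesssim T^{1/3}\|g\|$.

\emph{Step 2: change of contour.} Let $\tau<1/T$. The boundary $\partial\Delta$ runs through $\infty,i,-1,-i,\infty$ in this order.

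On the ray from $\infty$ to $i$ we have $V(\tau\overline\Psi)=V(e^{-i\pi}\tau\Psi)$. The right side is holomorphic in $\Omega^+\cap\{y>0\}$. By Lemmas \ref{special}(2) and \ref{conf}(1), it is bounded there by a multiple of $e^{\tau\xi}$. Since $\tau<1/T$, we may replace the ray by the path that follows the real axis from $+\infty$ to $0$ and then the segment from $0$ to $i$.

On the segment from $i$ to $-1$ we have $\overline z=-1-i(1+z)$, so $V(\tau\overline\Psi)=V(\tau\Psi(-1-i(1+z)))$. The map $z\mapsto-1-i(1+z)$ sends the closed triangle with vertices $i,0,-1$ into $\Omega\cup\{-i\}$. So we may replace this segment by the broken line $i,0,-1$.

Treat the lower half of $\partial\Delta$ symmetrically. Adding the four pieces and using Lemma \ref{special}(3), we get
\begin{equation}\label{contour}
I(\tau)=\int_{-1}^1(g\chi^j)(iy)\Big(D(\tau\Psi(iy))+\frac{k_1(\tau,y)}2\Big)dy+\frac1{2i}\int_{-1}^\infty(g\chi^j)(x)\,k_2(\tau,x)\,dx .
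\end{equation}
Here $k_1(\tau,-y)=\overline{k_1(\tau,y)}$ and, since $\Psi$ is even,
\begin{align*}
k_1(\tau,y)&=V(\tau e^{i\pi/3}\Psi(iy))-V(\tau\Psi(i+1-y)),&&0<y<1,\\
k_2(\tau,x)&=V(\tau e^{-i\pi/3}\Psi(x))-V(\tau e^{i\pi/3}\Psi(x)),&&x>0,\\
k_2(\tau,x)&=V(\tau\Psi(-1+i(1+x)))-V(\tau\Psi(-1-i(1+x))),&&-1<x<0 .
\end{align*}
For $x>0$ the contour first produces $V(e^{i\pi}\tau\Psi)-V(e^{-i\pi}\tau\Psi)$. The two exponentially large terms cancel by Lemma \ref{special}(3), leaving the expression above.

The function $\chi^j$ has the parity of $f$, and $\Psi$ is even. Hence the term containing $D$ in \eqref{contour} equals
$$2^{-1/2}\int_{-1}^1(f\chi^j)(iy)\,D(\tau\Psi(iy))\,dy=i^j\sqrt\pi\,\Lambda_jf(\tau).$$

\emph{Step 3: the remainders.} Let $0<y<1$ and $r=1-y$. The points $iy$ and $i+r$ correspond to $p=r$ and $p=ir$. By Lemma \ref{conf}(2) for small $r$, and by compactness otherwise, the numbers $e^{i\pi/3}\Psi(iy)$ and $\Psi(i+r)$ have real parts $\ge cr^{2/3}$ and differ by $O(r^2)$. The bound on $V'$ gives $|k_1|\lesssim\tau r^2e^{-c\tau r^{2/3}}$, and therefore $\|k_1(\cdot,y)\|_*\lesssim r$.

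For $x>0$ we have $\Psi(x)\ge\kappa$ and $|k_2|\lesssim\tau\Psi(x)e^{-\tau\Psi(x)/2}$. For $-1<x<0$ the points $-1\pm i(1+x)$ stay in a compact segment of $\Omega$, so $|k_2|\lesssim\tau(1+x)e^{-c\tau}$. In both cases $\|k_2(\cdot,x)\|_*\lesssim1+x$.

Now use $|\chi|\le1$, Minkowski's inequality and \eqref{line}. The terms of \eqref{contour} containing $k_1$ and $k_2$ have $\|\cdot\|_*$ norms $\lesssim T\|g\|$ and $\lesssim T^{1/2}\|g\|$. With Step 1, this proves the first estimate.

\emph{Step 4: the second estimate.} For $\tau\le T^{-2/3}$ we have $\tau r^{2/3}\le(r/T)^{2/3}$. So \eqref{line} and $D(t)\lesssim t^{3/2}e^t$ give
$$|\Lambda_jf(\tau)|\lesssim\|g\|\,\tau^{3/2}\int_0^1e^{-r/(8T)+C(r/T)^{2/3}}dr\lesssim T\tau^{3/2}\|g\| .$$
Together with the first estimate, this shows that the interval $(0,T^{-2/3})$ contributes $O(T^{2/3}\|g\|^2)$ to $[J^*g]^2$. The remaining interval contributes at most $T^{2/3}\|J^*g\|^2\lesssim T^{2/3}\|g\|^2$.
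\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
It suffices to consider $f\in A_j$. Let $T\le1$, and choose $g\in X_T$ with $Sg=f$ and $\|g\|=|f|_T$. Then $g$ is orthogonal to $\N\cap X_T=JY_T$. Hence $\gamma:=J^*g$ vanishes on $(1/T,\infty)$.

Since $J$ is an isomorphism onto $\N$, we have $\|P_\N g\|^2=\langle(I+R)^{-1}\gamma,\gamma\rangle$. Also $(I+R)^{-1}=I-R+R(I+R)^{-1}R$, and $\|R\gamma\|\lesssim[\gamma]$ by Proposition \ref{null}. Therefore
$$\|P_\N g\|^2=\int_0^{1/T}|\gamma|^2\frac{d\tau}\tau+O([\gamma]^2).$$
Put $e=\gamma+i^j\Lambda_jf$ on $(0,1/T)$. Then
$$\Big|\int_0^{1/T}\big(|\gamma|^2-|\Lambda_jf|^2\big)\frac{d\tau}\tau\Big|\le2[\gamma]\,\|e\|_*+\|e\|_*^2 .$$
By Proposition \ref{key}, both errors are $O(T^{2/3}\|g\|^2)$. By \eqref{area}, so is $\|f\|_{L^1(Q)}^2$. Lemma \ref{square} now gives
$$|f|_T^2=\E_T(f)+O\big(T^{2/3}|f|_T^2\big).$$
With Lemma \ref{reduce}, this proves both assertions for $T\le T_1$, where $T_1\in(0,1]$ is an absolute constant.

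For $T>T_1$ the second assertion follows from the first, and $\E_T(f)\asymp\|f\|^2_{A^2(Q)}$ by \eqref{Lbound}. The norm $\|f\|_T$ is nonincreasing in $T$, so $\|f\|_T\le\|f\|_{T_1}\lesssim\|f\|_{A^2(Q)}$. It remains to see that $\Phi_T$ is bounded into $A^2(Q)$ uniformly in $T$.

For controls acting during the last unit of time, this follows from Lemma \ref{reduce} with $T=1$. A control $u$ supported in $(0,T-1)$ produces $\sum_{n\ge1}a_n\sin(n\pi(z+1)/2)$, where
$$|a_n|\lesssim n\Big(\int_1^\infty e^{-n^2\pi^2s/2}ds\Big)^{1/2}\|u\|\lesssim e^{-n^2\pi^2/4}\|u\|.$$
This sum is $O(\|u\|)$ on $Q$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{control}]
We have $u_f=\Phi_T^*\mathcal K_T^{-1}f$ and $\langle f,f'\rangle_T=\langle\mathcal K_T^{-1}f,f'\rangle_{A^2(Q)}$. So $B:=\mathcal K_T\mathcal G_T$ is self-adjoint for $\langle\cdot,\cdot\rangle_T$, and $\langle Bf,f\rangle_T=\E_T(f)$. By Theorem \ref{main}, the norm of $I-B$ on $(\mathcal R,\|\cdot\|_T)$ is at most $CT^{2/3}$, which is at most $1/2$ for $T\le T_0$. The map $f\mapsto u_f$ is a linear isometry, and $\Phi_T^*\mathcal G_Tf=u_{Bf}$. The assertions follow from $f=\sum_nB(I-B)^nf$.
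\end{proof}

\begin{proof}[Proof of Corollary \ref{targets}]
(1) Let $f=e^{-\sigma/T}$, and call the two inner maxima $m_1$ and $m_2$. Clearly $T\log\|f\|_{A^2(Q)}\to m_1$. For $\tau\le1/T$ we have $|\Lambda_jf(\tau)|\lesssim\tau^{3/2}e^{m_2/T}$, which gives the upper bound. The integrand of $\Lambda_0f$ is positive, and $D(t)\ge ce^t$ for $t\ge1$. Restrict $\tau$ to $(1/T-1,1/T)$, and $y$ to a compact subinterval of $(-1,1)$ on which $\Psi(iy)-\sigma(iy)>m_2-\varepsilon$. This gives $\liminf\frac T2\log\E_T(f)\ge m_2-\varepsilon$. Now apply Theorem \ref{main}.

(2) The function $\Psi(iy)=\kappa-y^2/2+O(y^4)$ attains its maximum only at $0$, and $\tan(\theta/2)=y/(2\sqrt\kappa)+O(y^3)$. The endpoints $y=\pm1$ are handled as in \eqref{Lbound}. Since $D(t)\sim e^t/2$, Laplace's method gives, as $\tau\to\infty$,
$$\Lambda_jf(\tau)=\frac{(2n-1)!!}{2(2\sqrt\kappa)^j}\big(i^{2n-j}f_{2n-j}+o(1)\big)\tau^{-n-1/2}e^{\kappa\tau}.$$
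Insert this in \eqref{ET}, use $\int_1^{1/T}\tau^{-2n-2}e^{2\kappa\tau}d\tau\sim T^{2n+2}e^{2\kappa/T}/(2\kappa)$, and apply Theorem \ref{main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{noweight}]
Fix $a>1$ and let $f(z)=e^{-(a+z)^2/(4T)}$. This is the final state of the solution $\sqrt{T/t}\,e^{-(a+x)^2/(4t)}$, which starts from rest on $(-1,1)$ and has bounded boundary values. So $\|f\|_T$ stays bounded as $T\to0$. Since $|f(-z)|\le1$ on $Q$, the product $F(z)=f(z)f(-z)=e^{-(a^2+z^2)/(2T)}$ satisfies
$$\|F\|_T\le C_T\|F\|_{L^2(m_T)}\le C_T\|f\|_{L^2(m_T)}\le C_T^2\|f\|_T .$$
By Corollary \ref{targets}(1), $\lim T\log\|F\|_T\ge\kappa-a^2/2$. Let $a\to1$.
\end{proof}

\section*{Conclusion}
Theorem \ref{main} answers the question in \cite{lg} up to absolute constants for every $T$, and with relative error $O(T^{2/3})$ for small $T$. For fixed small $T$, Corollary \ref{control} gives the optimal control exactly, but as a series. We have not found a closed formula for $\|f\|_T$ at fixed $T$, and we do not know whether the exponent $2/3$ is optimal.

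\end{document}
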